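# On the multivariate Vincze-statistic and the chi-distribution with 2d+1 degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferger standardized the two-sample Smirnov-statistic at its maximizing point and obtained the Maxwell-Boltzmann law $\chi_3$ in the limit. We study this statistic for observations in $\mathbb R^d$, where it is no longer distribution free. For equal sample sizes its null tail is at most a constant multiple of the tail of $\chi_{2d+1}$, and the constant depends on $d$ only. For unequal sample sizes a corresponding bound holds for Fisher's exact $p$-value at the maximizing orthant. We also find the exact tail constant of the limit law for every continuous distribution, and a model in which the limit law is exactly $\chi_{2d+1}$.

**Keywords:** multivariate two-sample problem, Vincze-statistic, permutation test, selected fourfold table, chi-distribution

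**MSC Classification:** 62G10, 62H15, 62E20, 60G70

## 1 Introduction

Suppose that $X_1,\dots,X_n,Y_1,\dots,Y_m$ are independent random vectors in $\mathbb R^d$. The $X_i$ have a continuous distribution function $F$ and the $Y_j$ a continuous distribution function $G$. Write $F_n,G_m$ for the empirical distribution functions, $N=n+m$, and $\mathcal Z$ for the set of all $N$ observations. We call
$$A_t=\{y\in\mathcal Z:y\le t\},\qquad t\in[-\infty,\infty]^d,$$
the *orthant* with *corner* $t$. The Smirnov-test rejects $H_0:F=G$ for large values of $D_{nm}=\sup_t\{F_n(t)-G_m(t)\}$. Let $R_{nm}$ be the smallest size of a non-empty orthant at which this supremum is attained, and put
$$V_{nm}=\frac{\sqrt{nmN}\,D_{nm}}{\sqrt{R_{nm}(N-R_{nm})}},$$
with $V_{nm}=0$ if $R_{nm}=N$.

For $d=1$ the pair $(R_{nm},D_{nm})$ goes back to Vincze [21]. Ferger [8] introduced the *V-test* based on $V_{nm}$ and, using [6], proved that $V_{nm}$ is asymptotically $\chi_3$ under $H_0$. The one-sample version is in [7]. The test gives extra weight to deviations in the tails, yet its critical values stay bounded.

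For $d\ge2$ the null distribution of $D_{nm}$ depends on $F$, and one uses permutations, as in Bickel [3]. Its tail has been studied mainly in the one-sample case, which has the same limit. After work of Kiefer [12], Adler and Brown [1] found the order $x^{2d-2}e^{-2x^2}$. See Talagrand [19] for finite samples and Bai and Kalaj [2] for exact constants under regularity conditions.

These results concern the unweighted supremum. The supremum of the pointwise standardized process diverges (Einmahl [5]), so small and large orthants are usually trimmed away, following Miller and Siegmund [15]. Ledwina [14, Section 6] proposes such a trimmed statistic for the multivariate two-sample problem and asks whether the trimming can be removed. We know of no result on $V_{nm}$ for $d\ge2$.

We show that standardization at the maximizing orthant needs no trimming, in any dimension and for any continuous $F$. Let $K_d$ be the distribution function of $\chi_{2d+1}$. Under $H_0$ we prove
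$$\mathbb P(V_{nn}>z\mid\mathcal Z)\le C_d\,(1-K_d(z))\qquad\text{for all } n,\ F,\ z.\tag{1}$$
For the limit variable $V_F$ we prove, without any smoothness assumption,
$$\lim_{z\to\infty}\frac{\mathbb P(V_F>z)}{1-K_d(z)}=\frac12\binom{2d}{d}\varrho(F).\tag{2}$$
Here $\varrho(F)$ is the probability that the $d$ coordinatewise maxima of $X_1,\dots,X_d$ are attained by $d$ different observations.

Unlike the event $\{D_{nm}>x\}$, the event $\{V_{nm}>z\}$ is not monotone in the class of sets. In fact (1) fails for subclasses of the orthants (Example 1), so it cannot follow from an entropy bound. Our proof shows that where small orthants are numerous, each of them has many independent competitors. The main new tool is a weighted count of orthants (Lemma 1). Its proof is modelled on the random sampling arguments of Clarkson and Shor [4] and Haussler [10]. The subdivision into small cells is as in [1, 19].

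Section 2 contains the finite-sample bound. In Section 3 we prove (2) and give a model with limit law exactly $\chi_{2d+1}$. Section 4 deals with the two-sided problem, and the appendix collects four lemmas.

## 2 Finite-sample null-distribution of $V_{nm}$

Under $H_0$ and given $\mathcal Z$, the $X$-observations form a uniformly distributed $n$-subset of $\mathcal Z$. Let $p=n/N$, and for $A\subset\mathcal Z$ put
$$S(A)=\#\{i:X_i\in A\}-p|A|,\qquad H(|A|,x)=\mathbb P(S(A)\ge x\mid\mathcal Z).$$
Thus $H$ is a hypergeometric tail, and $F_n(t)-G_m(t)=\frac N{nm}S(A_t)$. The maximizing orthant and the two samples define a fourfold table. Its Pearson statistic is $V_{nm}^2$, and its one-sided Fisher $p$-value is
$$\Pi_{nm}=H\Big(R_{nm},\frac{nm}N D_{nm}\Big).$$
The question is how much this $p$-value is distorted by the selection of the table.

**Example 1.** Let $d=2$, $n=m$, and let $F$ be uniform on the segment from $(0,1)$ to $(1,0)$. Then the orthants are the intervals of the segment.

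The longest run of $X$-observations has length about $\log_2N$. So the smallest Fisher $p$-value over all orthants is at most $N^{-1+o(1)}$ in probability.

Next, maximize $F_n-G_m$ only over $k$ disjoint intervals of probability $1/k$, and standardize at the maximizer. The resulting limit variable grows like $\sqrt{2\log k}$ as $k\to\infty$.

If $F_n-G_m$ is maximized over *all* orthants, the distortion is bounded independently of $N$ and $F$.

**Theorem 1.** *Let $0<\eta\le1/2$. There is a constant $C=C(d,\eta)$ with the following property. If $F=G$ and $\eta\le n/N\le1-\eta$, then almost surely, for all $0<\delta\le10^{-4}$ and $0<u\le1$,*
$$\mathbb P\big(\Pi_{nm}\le\delta,\ R_{nm}\wedge(N-R_{nm})\le uN\mid\mathcal Z\big)\le C\,u^{1/10}\,\delta\log^d(1/\delta).\tag{3}$$
*In particular $\mathbb P(\Pi_{nm}\le\delta\mid\mathcal Z)\le C\delta\log^d(1/\delta)$. If $n=m$, then (1) holds.*

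*Proof.* Fix $\mathcal Z$. Almost surely no two of its points share a coordinate. Positive constants $c,C,C_1,\kappa_0$ depend only on $d$ and $\eta$. The *label* of a point is $1$ if it is an $X$-observation and $0$ otherwise.

A *bracket of width* $\beta>0$ is a family $\{A:A_-\subset A\subset A_+\}$ with $|A_+\setminus A_-|\le\beta$. Grouping the rank thresholds of each coordinate into runs of length $\lfloor\beta/d\rfloor+1$ shows that
$$\text{the traces of the orthants on any $k$ points lie in at most }(dk/\beta+1)^d\text{ brackets of width }\beta.\tag{4}$$
The same holds for complements of orthants.

*Step 1: Reduction to one scale.* Let $\mathcal A$ be either the class of orthants or the class of their complements, and let $M=\max_{A\in\mathcal A}S(A)\ge0$. For $1\le r\le N/2$ put
$$\mathcal A_r=\{A\in\mathcal A:r/2<|A|\le r\},\qquad\kappa=N/r,\qquad L=\log(2/\delta)\ge8,\qquad b=r/L.$$
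For $\mathcal C\subset\mathcal A_r$ let $E(\mathcal C)$ be the event that some $A\in\mathcal C$ satisfies $S(A)=M$ and $\delta/2<H(|A|,M)\le\delta$. We claim that
$$\mathbb P(E(\mathcal A_r))\le C\delta L^d\kappa^{-1/10}.\tag{5}$$
Passing to complements and exchanging the two samples preserves maximizers and $p$-values. Hence (3) follows by summing (5) over both classes, over the levels $2^{-i}\delta$, and over $r=2^{-j}N<2uN$.

By Hoeffding's inequality [11], $M\le\sqrt{Lr}=L\sqrt b$ on $E(\mathcal A_r)$. Every possible labelling of $a$ given points has probability at least $(\eta/e)^a$. So $E(\mathcal A_r)$ is empty unless $b\ge c$, which we assume from now on.

*Step 2: Cells.* Put $\lambda=C_1\log\kappa$ with $C_1$ large, and $h=b/\lambda^2$. Consider a bracket of width $\beta\in[b,b\kappa]$. Among its members in $\mathcal A_r$ choose a maximal family of *centres* whose pairwise symmetric differences have more than $h$ points. Assign every member to a centre within distance $h$. This splits the bracket into *cells*. By (4) their number is at most
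$$(C\lambda^2\beta/b)^d.\tag{6}$$

Let $\mathcal C$ be a cell with centre $A_0$. Write $\mathbb P_x$ for the conditional law given $S(A_0)=x$, and $\tilde S=S-\mathbb E_xS$. We show that
$$\mathbb P(E(\mathcal C))\le C\delta\,\big(q(A_0)+e^{-\lambda}\big),\qquad q(A_0):=\max_{|x|\le3L\sqrt b}\mathbb P_x(M\le x+9\sqrt b).\tag{7}$$
If $h<1$, then $\mathcal C=\{A_0\}$ and (7) is immediate. So let $h\ge1$, whence $b\ge\lambda^2\ge(8/\eta)^2$.

Let $x_*$ be the smallest value of $M$ on $E(\mathcal C)$, and let $\omega=\max_{A\in\mathcal C}|S(A)-S(A_0)|$. On $E(\mathcal C)$ we have $S(A_0)\ge x_*-\omega$ and $|S(A_0)|\le L\sqrt b+\omega$. Lemma 4(i) gives
$$\mathbb P(S(A_0)\ge x_*-y\sqrt b)\le\delta e^{C(1+y)},\qquad y\ge0.\tag{8}$$
Thus $E(\mathcal C)\cap\{\omega<9\sqrt b\}$ has probability at most $C\delta q(A_0)$.

Under $\mathbb P_x$ the labels inside and outside $A_0$ are two independent random arrangements. By Hoeffding's inequality, $\tilde S$ is therefore sub-Gaussian for the metric $|A\triangle A'|^{1/2}$. Let $\tilde\omega$ be defined like $\omega$, with $\tilde S$ in place of $S$. Dudley's entropy bound [20, Corollary 2.2.5] and (4) bound its sub-Gaussian norm by
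$$C\sqrt{h\log(2\beta/h)}\le\sqrt{b/\lambda},$$
if $C_1$ is large. Moreover $\omega\le\tilde\omega+2|x|/L$, because $|\mathbb E_xS(\{y\})|\le2|x|/r$ for each point $y$.

Suppose now that $E(\mathcal C)$ occurs with $j\sqrt b\le\omega<(j+1)\sqrt b$ for some integer $j\ge9$. Then $|S(A_0)|\le(L+j+1)\sqrt b$, and so $\tilde\omega\ge j\sqrt b/2$. By (8) this has probability at most $2\delta e^{C(j+2)-j^2\lambda/4}$. Summation over $j$ proves (7).

If $\kappa\le\kappa_0$, take $\beta=b$. By (4) and (6), $CL^d$ cells cover $\mathcal A_r$, and (5) follows from (7). From now on let $\kappa>\kappa_0$, with $\kappa_0$ large.

*Step 3: Random walks, and the case of complements.* Let $|x|\le3L\sqrt b$. Under $\mathbb P_x$ the proportion $p'$ of ones outside $A_0$ satisfies
$$|p'-p|\le\mu:=\frac6{\kappa\sqrt b}\le\frac\eta2.$$
We use two standard facts.

(a) An event that depends on at most $N/4$ labels outside $A_0$ has $\mathbb P_x$-probability at most $C$ times its probability for independent Bernoulli$(p')$ labels. Indeed, the likelihood ratio is a quotient of two binomial probabilities, with numerator at most $CN^{-1/2}$ and denominator at least $cN^{-1/2}$.

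(b) For such independent labels on a sequence of $\ell$ points, and $y\ge0$, all partial sums of $S$ are at most $y$ with probability at most $C(y+1+\mu\ell)/\sqrt\ell$. To see this, put $y'=y+\mu\ell$ and stop the centred walk when it leaves $[-\sqrt\ell,y']$. It leaves at the bottom with probability at most $(y'+1)/\sqrt\ell$, and its mean exit time is at most $C(y'+1)\sqrt\ell$.

Moving the coordinates of a corner one after another gives a *chain* in $\mathcal A$ from $A_0$ to $\mathcal Z$ that gains one point at a time. On $\{M\le x+9\sqrt b\}$ all partial sums of $S$ over the gained points are at most $9\sqrt b$. Applying (a) and (b) to the first $\lceil b\sqrt\kappa\rceil$ of them yields $q(A_0)\le C\kappa^{-1/4}$.

If $\mathcal A$ is the class of complements, every member of $\mathcal A_r$ consists of points that are among the $r$ largest in some coordinate. There are at most $dr$ such points. With $\beta=b$ we need only $CL^d\lambda^{2d}$ cells, and (5) follows.

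It remains to treat the class of orthants. Let $\Omega$ be the union of all members of $\mathcal A_r$, and put
$$\kappa_*=\kappa\wedge L,\qquad\beta=b\kappa_*\le r,\qquad\varepsilon=\frac1{4d}.$$

*Step 4: Orthants with $|\Omega|\le r\kappa_*\kappa^\varepsilon$.* Fix a corner $t$ for each centre $A_0$. Its $i$-th *ray* is
$$\{y\in\mathcal Z:\ y_i>t_i,\ \ y_j\le t_j\text{ for all }j\ne i\},$$
ordered by increasing $y_i$. The $d$ rays are disjoint, and adding an initial segment of one ray to $A_0$ gives an orthant. Truncate each ray after $\lfloor\beta\rfloor$ points. Let $\ell_1,\dots,\ell_d$ be the resulting lengths and $U$ the union of the truncated rays. Define
$$w(A_0)=\prod_{i=1}^d(1+\ell_i/b)^{-1/2}.$$

Consider $U$ together with the first $\ell=\lceil\beta\sqrt\kappa\rceil$ points of the chain that are not in $U$. These are at most $N/4$ points, so by (a) we may take their labels to be independent. We have $\mu\ell_i\le6\sqrt b$ and $\mu\ell\le C\sqrt\beta$.

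By Hoeffding's maximal inequality, outside an event of probability $e^{-\lambda}$ all partial sums over $U$, taken in the order of the chain, are at least $-C\lambda\sqrt\beta$. In that case $M\le x+9\sqrt b$ implies $d+1$ independent events:

- along each truncated ray, the partial sums stay at most $9\sqrt b$;
- along the $\ell$ remaining chain points, the partial sums stay at most $C\lambda\sqrt\beta$.

Since $w(A_0)\ge(1+\kappa)^{-d/2}$, fact (b) gives
$$q(A_0)+e^{-\lambda}\le C\lambda\,\kappa^{-1/4}w(A_0).\tag{9}$$

Next we show that the centres of one bracket of width $\beta$ satisfy
$$\sum_{A_0}w(A_0)\le C\lambda^C\kappa_*^{d/2}.\tag{10}$$
Keep each point of $A_+\setminus A_-$ independently with probability $\theta=1\wedge(\lambda/h)\le\lambda^3/b$. For a given centre $A_0$, each of the following events has probability at least $3/4$.

- All centres of the bracket have different traces on the sample. This follows from (6), because two of them agree with probability at most $e^{-\lambda}$.
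- The sample has at most $4\lambda^3\kappa_*$ points.
- For every $i$, the untruncated $i$-th ray of $A_0$ contains at most $4d\lambda^3\ell_i/b$ sample points.

The last two are Markov's inequality; note that the $i$-th ray has at most $\ell_i$ points in $A_+\setminus A_-$. By Lemma 1, applied to the sample, the centres for which all three events occur have total weight at most $C\lambda^C\kappa_*^{d/2}$. Taking expectations proves (10).

By Lemma 2 there are at most $C\lambda^C(\kappa_*\kappa^\varepsilon)^{d/2}$ sets of size at most $C\lambda r$ such that every member of $\mathcal A_r$ lies in one of them. By (4), each of these sets requires at most $(C\lambda L/\kappa_*)^d$ brackets of width $\beta$. Now (7), (9) and (10) yield
$$\mathbb P(E(\mathcal A_r))\le C\lambda^C\delta\,(\kappa_*\kappa^\varepsilon)^{d/2}\Big(\frac L{\kappa_*}\Big)^d\kappa_*^{d/2}\kappa^{-1/4}=C\lambda^C\delta L^d\kappa^{-1/8}.$$
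This implies (5).

*Step 5: Orthants with $|\Omega|>r\kappa_*\kappa^\varepsilon$.* Since $|\Omega|\le r\kappa$, we have $\kappa_*=L<\kappa$. By (4) and (6), at most $C\kappa^{3d}$ cells cover $\mathcal A_r$. In view of (7) it suffices to prove
$$q(A_0)\le C\exp(-\kappa^c).\tag{11}$$

Apply Lemma 3 with $j=\lfloor\kappa^{\varepsilon/(2d)}\rfloor$. It gives orthants $O_1,\dots,O_k$, where $\kappa^c\le k\le\kappa$. Each has at least $\frac12rL\kappa^{\varepsilon/2}$ points and shares at most $2r$ points with the others.

Remove from $O_i$ the shared points and the points of $A_0$, and call the rest $O_i'$. The sets $O_i'$ are disjoint and have at least $v=\frac14rL\kappa^{\varepsilon/2}$ points each. Keep the $\lfloor k/4\rfloor$ smallest of them, which contain at most $N/4$ points in total.

By (a) and the Berry-Esseen theorem, one of the kept sets satisfies $\tilde S(O_i')\ge\sqrt v$, except with probability $Ce^{-ck}$. By Hoeffding's inequality, $\tilde S(O_i\setminus O_i')\ge-\sqrt v/2$ for all $i$, except with probability $ke^{-v/(6r)}$. Also $|\mathbb E_xS(O_i)|\le|x|\le3L\sqrt b$. Outside the two exceptional events we obtain
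$$M\ge\tfrac12\sqrt v-3L\sqrt b=\big(\tfrac14\kappa^{\varepsilon/4}-3\big)L\sqrt b>x+9\sqrt b.$$
This proves (11), and with it (5) and (3).

*Step 6: Equal sample sizes.* Let $\bar\Phi$ be the standard normal tail. If $n=m$ and $z\ge1$, then $V_{nn}>z$ implies $\Pi_{nn}\le C\bar\Phi(z)$ by Lemma 4(ii). So for $z$ above an absolute constant, (3) gives
$$\mathbb P\big(V_{nn}>z,\ R_{nn}\wedge(N-R_{nn})\le uN\mid\mathcal Z\big)\le C_d\,u^{1/10}z^{2d}\bar\Phi(z).\tag{12}$$
Since
$$1-K_d(z)\sim\frac2{(2d-1)!!}\,z^{2d}\bar\Phi(z),\qquad z\to\infty,\tag{13}$$
inequality (1) follows for large $z$. For bounded $z$ it is trivial. ∎

**Remark 1.** The bound (1) holds for every pooled sample without ties, so it controls the permutation $p$-value $p_V$ of the V-test under alternatives as well. Let $n=m$, and let $F-G$ attain its maximum $\Delta>0$ at a unique point $t_0\in[-\infty,\infty]^d$. Put $\alpha=(F(t_0)+G(t_0))/2$. The Glivenko-Cantelli theorem and (1) give
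$$\liminf_{n\to\infty}-\frac1n\log p_V\ge\frac{\Delta^2}{4\alpha(1-\alpha)}\quad\text{a.s.}$$
The permutation $p$-value of the Smirnov-test is at least $\binom{2n}{n-nD_{nn}}/\binom{2n}n$, by the formula of Gnedenko and Korolyuk [9] for the first coordinate. Its exponent is therefore at most $\Delta^2+O(\Delta^4)$. For small $\Delta$ the V-test thus gains essentially the factor $1/(4\alpha(1-\alpha))$. In Bahadur's sense, and in every dimension, this confirms the advantage for tail alternatives expected in [8].

## 3 Asymptotic null-distribution

Our statistics depend only on coordinatewise ranks. We may therefore assume that $F$ has uniform marginals on $[0,1]$, so that $F$ is Lipschitz.

Let $B$ be the continuous centred Gaussian process on $[0,1]^d$ with covariance $F(s\wedge t)-F(s)F(t)$, and let $\sigma^2=F(1-F)$. Let $\tau$ be the lexicographically smallest maximizer of $B$. A continuous Gaussian process on a compact space has almost surely a unique maximizer, once points whose increment has variance zero are identified [13, Lemma 2.6]. Hence $F$ takes the same value at all maximizers. Since $B(\tau)>0$ almost surely, this value lies in $(0,1)$. Define
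$$V_F=B(\tau)/\sigma(\tau).$$

**Theorem 2.** *If $F=G$ and $n\wedge m\to\infty$, then $(R_{nm}/N,V_{nm})$ converges in distribution to $(F(\tau),V_F)$. Moreover $\mathbb P(V_F>z)\le C_d(1-K_d(z))$ for all $z$, and (2) holds.*

*Proof.* The process $\sqrt{nm/N}(F_n-G_m)$ converges weakly to $B$ in the supremum norm. Under uniform convergence, limit points of maximizers are maximizers. Together with the Glivenko-Cantelli theorem this gives the first assertion. By the portmanteau theorem, (1) and (12) carry over to the limit. In particular, for large $z$,
$$\mathbb P\big(V_F>z,\ F(\tau)\notin[u,1-u]\big)\le C_d\,u^{1/10}z^{2d}\bar\Phi(z).\tag{14}$$

For (2) we condition on a high value of the process, as in Pickands [17]. Fix $u\in(0,1/2)$ and $J\in\mathbb N$. Put $\epsilon=z^{-2}$, $I=\{t:u/2\le F(t)\le1-u/2\}$ and
$$g_z(t)=\frac{\mathbb P(V_F>z,\ \tau\in t+\epsilon[0,J]^d)}{J^d\,\bar\Phi(z)}.$$
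By Fubini's theorem and (14), for large $z$,
$$0\le\frac{\mathbb P(V_F>z)}{z^{2d}\bar\Phi(z)}-\int_Ig_z(t)\,dt\le C_d\,u^{1/10}.\tag{15}$$

Write $B(v)=k_t(v)B(t)+B_t(v)$, where $B_t$ is independent of $B(t)$ and
$$1-k_t(v)=\frac{F(t)-F(t\wedge v)}{F(t)}+\frac{F(v)-F(t\wedge v)}{1-F(t)}.\tag{16}$$
Define $\zeta_t$ by $B(t)/\sigma(t)=z-\zeta_t/z$. The density of $\zeta_t$ at $y$, divided by $\bar\Phi(z)$, converges to $e^y$ and is at most $2e^y$ for $z\ge1$.

Suppose that $t\le t'$, $u/4\le F(t)\le1-u/4$ and $F(t')-F(t)\le a\epsilon$. On $[t,t']$ both $k_t$ and $\sigma/\sigma(t)$ are $1+O(\epsilon)$. So if $B(v)>z\sigma(v)$ for some $v\in[t,t']$, then
$$\zeta_t<\Gamma:=C\Big(1+z\sup_{[t,t']}|B_t|\Big).$$
The sets $(-\infty,v]\setminus(-\infty,t]$ are traces of lower orthants on a set of probability at most $a\epsilon$. By Dudley's bound, $\Gamma$ therefore has a sub-Gaussian norm bounded in terms of $a,u,d$. Consequently
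$$\mathbb P\big(B(v)>z\sigma(v)\text{ for some }v\in[t,t']\big)\le2\bar\Phi(z)\,\mathbb Ee^\Gamma\le C(a,u,d)\,\bar\Phi(z).\tag{17}$$
In particular the functions $g_z$ are uniformly bounded on $I$.

By Rademacher's theorem $F$ is differentiable at almost every $t\in I\cap(0,1)^d$. Fix such a point. If some $\partial_iF(t)$ vanishes, cover $t+\epsilon[0,J]^d$ by $J^{d-1}$ boxes of length $J\epsilon$ in direction $i$ and length $\epsilon$ in the other directions. For large $z$, (17) applies to each box with $a=d$. Hence
$$\limsup_{z\to\infty}g_z(t)\le C(u,d)/J.\tag{18}$$

Now let all $\partial_iF(t)$ be positive. Put $f=F(t)$ and $a_i=\partial_iF(t)/\sigma^2(t)$, and condition on $\zeta_t=y$. Means and covariances converge by (16) and differentiability, and the Lipschitz property of $F$ gives tightness. Thus, weakly on compact sets,
$$\frac z{\sigma(t)}\big(B(t+\epsilon w)-B(t)\big)\ \longrightarrow\ \sum_{i=1}^d\big(W_i(a_iw_i)-\psi(a_iw_i)\big).$$
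Here the $W_i$ are independent two-sided Brownian motions, $\psi(s)=fs$ for $s\ge0$, and $\psi(s)=(1-f)|s|$ for $s<0$.

The expression (16) vanishes only at $v=t$, and it is at least $c|v-t|$ near $t$. By compactness such a bound holds on the whole cube. Also $\mathbb E\sup_{|v-t|\le\rho}|B_t(v)|\le C\sqrt\rho$. Markov's inequality on dyadic shells then shows that $(\tau-t)/\epsilon$ is tight. By the argmax theorem it converges, jointly with the maximum, to $(s_i/a_i)_{i\le d}$, where $s_i$ maximizes $W_i-\psi$.

Furthermore
$$z^2\big(\sigma(t+\epsilon w)/\sigma(t)-1\big)\to\big(\tfrac12-f\big)\sum_ia_iw_i.$$
So for $s_1,\dots,s_d\ge0$ the event $V_F>z$ becomes $y<\sum_i(W_i(s_i)-s_i/2)$ in the limit. We integrate over $y$, with dominating function $2e^y\sup_z\mathbb P(\Gamma>y)$, and obtain
$$J^dg_z(t)\to\prod_{i=1}^d\mathbb E\big[e^{W_i(s_i)-s_i/2};\ 0\le s_i\le a_iJ\big].\tag{19}$$

Let $\varphi_s$ be the density of $N(0,s)$. By the classical formula for the maximum of a drifted Brownian motion and its location, the pair $(s_i,\max(W_i-\psi))$ has density
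$$2f\,\frac xs\,\varphi_s(x+fs)\,\big(1-e^{-2(1-f)x}\big),\qquad s,x>0.$$
The last factor is the probability that the left half stays below $x$. Multiplying by $e^{x+fs-s/2}$ and integrating over $x$ gives
$$\frac{2f}s\int_0^\infty x\big[\varphi_s(x-(1-f)s)-\varphi_s(x+(1-f)s)\big]dx=2f(1-f).$$
Hence the $i$-th factor in (19) is $2J\,\partial_iF(t)$.

In (15) let $z\to\infty$, then $J\to\infty$, and finally $u\to0$. With (18) and (19) this yields
$$\frac{\mathbb P(V_F>z)}{z^{2d}\bar\Phi(z)}\to2^d\int_{[0,1]^d}\prod_{i=1}^d\partial_iF(t)\,dt.$$
For almost every $t$, $\partial_iF(t)$ is the conditional probability of $X_i\le t$ given that the $i$-th coordinate of $X_i$ equals $t_i$. The integral is therefore the probability that, for each $i$, the vector $X_i$ has the largest $i$-th coordinate among $X_1,\dots,X_d$. By symmetry it equals $\varrho(F)/d!$. Now (2) follows from (13). ∎

**Remark 2.** The right side of (2) equals $1$ for $d=1$, in agreement with [8]. For $d=2$ it equals $\frac32(1-\tau_K)$, where $\tau_K$ is Kendall's tau of $F$. For independent coordinates $\varrho(F)=d!/d^d$.

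The next theorem shows that $\chi_{2d+1}$ describes more than the order of the tail. For $d=1$ it reduces to Ferger's law [6].

**Theorem 3.** *Let $\gamma_1,\dots,\gamma_d,U$ be independent and uniform on $[0,1)$. Given $\gamma$, let $F$ be the distribution function of $(\gamma_1-U,\dots,\gamma_d-U)$ modulo $1$. Then, unconditionally, $V_F$ has the law $\chi_{2d+1}$, $F(\tau)$ has the law $\mathrm{Beta}(d,d)$, and the two are independent. Consequently, with the supremum over all continuous $F$ on $\mathbb R^d$,*
$$1-K_d(z)\le\sup_F\mathbb P(V_F>z)\le C_d\,(1-K_d(z))\qquad\text{for all }z\ge0.$$

*Proof.* The points $\gamma_i$ cut the circle into $d$ arcs, whose lengths are uniform on the simplex. In terms of $U$, the complements of lower orthants are the unions of arcs that start at the points $\gamma_i$. These are exactly the unions of initial segments of the $d$ arcs.

Hence $B(\tau)$ is the sum of the maxima of $d$ independent Brownian motions, run for the lengths of the arcs and conditioned on their endpoints adding up to zero. The sum of the $d$ maximizing times is $1-F(\tau)$.

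Let $\phi_x(s)=(x/s)\varphi_s(x)$ be the first-passage density. For a Brownian motion on $[0,v]$, the maximizing time $s$, the maximum $x$ and the subsequent drop $y$ have the classical joint density $2\phi_x(s)\phi_y(v-s)$. Since $\phi_x*\phi_{x'}=\phi_{x+x'}$, the three sums over the $d$ arcs have, before conditioning, the density
$$(d-1)!\;2^d\,\frac{(xy)^{d-1}}{(d-1)!^2}\,\phi_x(s)\,\phi_y(1-s).$$
To condition, set $y=x$ and divide by $\varphi_1(0)$. The substitution $x=z\sqrt{s(1-s)}$ then gives the density
$$\frac{2^d}{(d-1)!}\,(s(1-s))^{d-1}\,z^{2d}\varphi_1(z),\qquad0<s<1,\ z>0,$$
for $(1-F(\tau),V_F)$. This is the asserted product law. The lower bound follows because a supremum is at least an average, and the upper bound is part of Theorem 2. ∎

**Remark 3.** Our proof does not give a numerically useful value of $C_d$. In applications the critical values should be computed by permutation. Theorem 1 guarantees that for $n=m$ they are bounded uniformly in the sample size and the data. We do not know whether $C_d=\frac12\binom{2d}d$, the value suggested by (2), is admissible in Theorem 2.

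## 4 Two-sided alternatives

For the alternative $F\ne G$, let $V_{nm}^*$ be defined like $V_{nm}$, with $|F_n-G_m|$ in place of $F_n-G_m$. Let $\Pi_{nm}^*$ be the Fisher $p$-value of the selected table, one-sided in the observed direction.

**Theorem 4.** *Under the assumptions of Theorem 1,*
$$\mathbb P(\Pi_{nm}^*\le\delta\mid\mathcal Z)\le2C\delta\log^d(1/\delta),\qquad\mathbb P(V_{nn}^*>z\mid\mathcal Z)\le2C_d(1-K_d(z)).$$
*If the maximum is taken over all axis-parallel boxes instead of orthants, the same holds with $2d$ in place of $d$.*

*Proof.* A maximizer of $|F_n-G_m|$ maximizes $F_n-G_m$ or $G_m-F_n$. Inequality (5) covers every maximizer, so the proof of Theorem 1 applies in both cases. The map $y\mapsto(y,-y)$ turns boxes in $\mathbb R^d$ into orthants in $\mathbb R^{2d}$. ∎

## 5 Appendix

In all point sets below, no two points share a coordinate. Rays are defined as in Step 4, without truncation.

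**Lemma 1.** *Let $\Sigma\subset\mathbb R^d$ have at most $k$ points, $k\ge2$. Let $\mathcal T$ be a set of corners with pairwise different traces on $\Sigma$, and let $\ell_i(t)$ be the number of points of $\Sigma$ in the $i$-th ray of $t$. Then*
$$\sum_{t\in\mathcal T}\prod_{i=1}^d(1+\ell_i(t))^{-1/2}\le Ck^{d/2}\log^dk.$$

*Proof.* Split $\mathcal T$ into at most $C\log^dk$ classes, on each of which $L_i/2<1+\ell_i(t)\le L_i$ for fixed powers of two $L_i\le3k$. It suffices to show that such a class has at most $C\prod_i(kL_i)^{1/2}$ members.

Give the points of $\Sigma$ independent standard exponential lifetimes, and take traces on the living points. Put $s_i=\log(2dL_i)$ and $s^*=\log(6dk)\ge s_i$. At time $0$ all corners of the class are active. A corner $t$ is deleted

1. at time $s_i$, if its $i$-th ray still contains a living point;
2. when a point of its trace dies and its new trace equals that of another active corner.

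Active corners thus always have different traces.

Let $t$ be active at time $s$. Call a point $y$ of its trace *critical* if the trace without $y$ is the trace of an active corner $t'$, and put $I(y)=\{i:y_i>t_i'\}$. This set is not empty. For $i\in I(y)$, the point $y$ has the largest $i$-th coordinate in the trace of $t$. So the sets $I(y)$ are disjoint.

If $I(y)=\{i\}$, then $y$ lies in the $i$-th ray of $t'$, whence $s\le s_i$. Give the index $i$ weight $1$ if $s\le s_i$ and weight $1/2$ otherwise. Every $I(y)$ then has weight at least $1$. Therefore the number of critical points is at most
$$d-\tfrac12\#\{i:s_i<s\}.\tag{20}$$

Condition on the lifetimes of the points outside the orthant of $t$. With probability at least $1-\sum_iL_ie^{-s_i}=1/2$, they are such that the first rule never applies to $t$. The lifetimes inside the orthant remain independent and exponential. So the second rule deletes $t$ at a rate equal to the number of critical points. By (20), $t$ is active at time $s^*$ with probability at least
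$$\frac12\exp\Big(-ds^*+\frac12\sum_i(s^*-s_i)\Big)\ge c\prod_i(kL_i)^{-1/2}.$$
On the other hand, the number of active corners is at most the number of subsets of the living points. At time $s^*$ this number has expectation at most $(1+e^{-s^*})^k\le e$. ∎

**Lemma 2.** *Let $\Omega$ have at most $kr$ points, where $k\ge2$ and $r\ge1$. There are at most $Ck^{d/2}\log^dk$ subsets of $\Omega$, each of size at most $Cr\log k$, such that every orthant trace on $\Omega$ with at most $r$ points lies in one of them.*

*Proof.* Clarkson and Shor [4] show that among $k$ points in $\mathbb R^d$, half-spaces cut off at most $Ck^{\lfloor d/2\rfloor}j^{\lceil d/2\rceil}$ subsets of size at most $j$, for $j\ge1$. This bound also holds for orthants, by a known embedding (see [16]): for integer rank vectors, $y\le t$ is equivalent to $\sum_i(d+1)^{y_i-t_i}\le d$.

Sample the points of $\Omega$ with probability $1/r$. Apply Chernoff's bound to the end sets of the $Ck^d$ brackets of width $r$ in (4). This gives a set $\Sigma$ with $|\Sigma|\le Ck$ such that every trace $A$ on $\Omega$ satisfies
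$$|A\cap\Sigma|\le2|A|/r+C\log k,\qquad|A|/r\le2|A\cap\Sigma|+C\log k.$$

Represent a trace of size at most $r$ by an open orthant $\{y<t\}$. Raise $t_1,\dots,t_d$ in turn, as far as possible without gaining a point of $\Sigma$. The resulting closed orthant has at most $d$ further points of $\Sigma$. So it contains at most $C\log k$ points of $\Sigma$, and hence at most $Cr\log k$ points of $\Omega$.

Each finite $t_i$ is now the largest $i$-th coordinate in the trace of this closed orthant on $\Sigma$. So at most $2^d$ of the resulting corners have the same trace, and the bound of Clarkson and Shor finishes the proof. ∎

The next lemma rests on a crude positive-fraction version of the Erdős-Szekeres theorem; see [18] for sharp versions.

**Lemma 3.** *Let $\Omega\subset\mathcal Z$ satisfy $|A_y|\le r$ for all $y\in\Omega$, and let $1\le j\le|\Omega|$ be an integer. Then there are at least $c\,j^{1/2^{d-1}}$ orthants, each of which has at least $|\Omega|/(2j^d)$ points and shares at most $2r$ points with the union of the others.*

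*Proof.* In each coordinate cut $\Omega$ into $j$ consecutive slabs of at most $2|\Omega|/j$ points. The grid boxes with at least $|\Omega|/(2j^d)$ points contain at least half of $\Omega$. The slabs through one box contain at most $2d|\Omega|/j$ points. So we can greedily choose at least $j/(4d)$ of these boxes, no two in a common slab.

Order them by the first coordinate and apply the Erdős-Szekeres theorem $d-1$ times. We obtain boxes $P_1,\dots,P_k$, with $k\ge c\,j^{1/2^{d-1}}$, that are strictly increasing or strictly decreasing in each coordinate. Let $O_i$ be the smallest orthant containing $\Omega\cap P_i$.

Let $i<l<i'$ and $y\in\Omega\cap P_l$. In each coordinate one of $P_i,P_{i'}$ lies entirely below $y$, so $O_i\cap O_{i'}\subset A_y$. Using one such point $y$ in each of the two neighbouring boxes, we see that the orthants $O_i$ with odd $i$ have the required property. ∎

**Lemma 4.** *(i) Let $\eta\le p\le1-\eta$, $r\le N/2$, $L\ge1$ and $b=r/L\ge(8/\eta)^2$. Let $a,a_0\in(r/2,r]$ be integers with $|a-a_0|\le b$, and let $x\in[0,L\sqrt b]$ be a possible value of $S$ on a set of size $a$. Then*
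$$H(a_0,x-y\sqrt b)\le e^{C(1+y)}H(a,x),\qquad y\ge0.$$
*(ii) If $n=m$, $0<a<N$ and $\sigma_a^2=a(N-a)/(4N)$, then $H(a,z\sigma_a)\le C\bar\Phi(z)$ for all $z\ge1$.*

*Proof.* (i) Let $|A|=a$ and $f(s)=\mathbb P(S(A)=s)$. We have $2L\sqrt b\le4a/\sqrt b\le\eta a/2$. So every possible value $s\le2L\sqrt b$ satisfies
$$\frac{f(s-1)}{f(s)}=\frac{(pa+s)\,((1-p)(N-a)+s)}{((1-p)a-s+1)\,(p(N-a)-s+1)}\le e^{C/\sqrt b}.$$
For possible values $s\le x$ it follows that
$$H(a,s)\ge\sum_{0\le i\le\sqrt b}f(s+i)\ge c\sqrt b\,f(s-1).$$
Hence $H(a,s-1)\le(1+C/\sqrt b)H(a,s)$, and iteration gives
$$H(a,x-y\sqrt b)\le e^{Cy}H(a,x).\tag{21}$$

Choose $A_0$ of size $a_0$ so that one of $A,A_0$ contains the other. The conditional law of $S(A)$ given $S(A_0)$ is stochastically increasing in $S(A_0)$. Let $x'$ be the smallest possible value of $S(A_0)$ that is at least $x-y\sqrt b$. Then $|x'|\le(L+y+1)\sqrt b$.

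Given $S(A_0)=x'$, the variable $S(A)-x'$ has variance at most $b$, and its mean is at most $2|x'|/L$ in modulus. By Chebyshev's inequality and monotonicity,
$$\tfrac12H(a_0,x')\le H\big(a,x-C(1+y)\sqrt b\big).$$
Now apply (21).

(ii) Stirling's formula gives $2^{-a}\binom a{a/2+s}\le Ca^{-1/2}e^{-2s^2/a}$ for all possible $s$. The same bound holds for $N-a$, and $2^{-N}\binom Nn\ge cN^{-1/2}$. Hence $f(s)\le C\sigma_a^{-1}e^{-s^2/(2\sigma_a^2)}$, and
$$H(a,z\sigma_a)\le C\big(\sigma_a^{-1}e^{-z^2/2}+\bar\Phi(z)\big).$$
The left side vanishes unless $z\sigma_a\le\frac12\min(a,N-a)\le4\sigma_a^2$. In that case $\sigma_a^{-1}\le4/z$, and the assertion follows. ∎
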